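\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\numberwithin{equation}{section}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trans}[1]{#1^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Convex Projection and Solutions of Minimal Size up to a Tolerance Multiplier}
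\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate solutions can be passed between a convex projection onto $\R^m$ and its associated multi-objective problem if the tolerance is multiplied by a factor of at most $m+1$. We show that a tolerance multiplier also suffices to make a solution as small as an optimal one. Consider a convex projection that is bounded, or self-bounded with a known recession cone. Let a finite $\epsilon$-solution with $N$ points be given, and let $k$ be the unknown size of a smallest finite $\epsilon$-solution. We compute a finite $(\kappa\epsilon)$-solution with at most $k$ points, where
\[
\kappa = O\big(\log^3 (2\min\{k,m\}) + \log^* k\big).
\]
The norm is arbitrary and the implied constant is absolute. The method is randomized. Its expected number of arithmetic operations and auxiliary convex programs is polynomial in $N$ and $m$. These programs do not involve the feasible set, and they are linear if the norm and the recession cone are polyhedral.

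The same result holds for finite $\epsilon$-infimizers of convex vector optimization problems with a closed ordering cone, and for finite $\epsilon$-solutions if the feasible set is compact and the objective is continuous. If the dimension is part of the input, then a constant multiplier is NP-hard to achieve.
\end{abstract}

\section{Introduction}
We begin with a situation in which the size of a solution matters. In multivariate dynamic programming~\cite{KR21}, a convex set is computed for each time step and enters the constraints of the problem that is solved next. Kov\'a\v{c}ov\'a and Rudloff~\cite{KR22} formalized such a step as a \textit{convex projection}: for a convex set $S \subseteq \R^n \times \R^m$,
\begin{align}
\label{CP}
\tag{CP}
\text{compute } Y = \{ y \in \R^m \mid \exists x \in \R^n : (x,y) \in S \}.
\end{align}
A finite $\epsilon$-solution is a list of feasible points whose images span $Y$ up to an error $\epsilon$. If the list is passed on to the next time step, then each of its points becomes a variable in every scalar problem solved there. A short list is equally desirable when it is to be inspected by a decision maker.

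For exact solutions of a bounded polyhedral projection~\cite{LW16} there is nothing to optimize: one keeps a preimage of each vertex of $Y$. For approximate solutions the matter is different. It is shown in~\cite{KR22}, see also~\cite{LZS21}, that~\eqref{CP} can be solved through a multi-objective problem if the tolerance of the solver is divided by a multiplier $\overline{\kappa} \leq m$. This controls the error, but not the size. Already for $m=4$, an arbitrarily small decrease of the tolerance can force a quadratic increase in the number of points (Example~\ref{ex_jump}). We therefore ask the following question. If the tolerance may be multiplied by a moderate factor, as in~\cite{KR22}, can the output of a solver be efficiently reduced to the size $k$ of a \emph{smallest} finite $\epsilon$-solution?

Let us recall what is known. In the worst case, a convex body needs of the order of $\epsilon^{-(m-1)/2}$ points~\cite{BI75, NNR20}, and convergence rates of algorithms for convex vector optimization are measured against this bound~\cite{AUU23, Al26}. A particular instance may need far fewer points. For convex problems with two objectives, a smallest approximation can be computed~\cite{DY08}. In $\R^3$, the size can be approximated within a constant factor~\cite{BG95}. In higher dimensions, the set covering methods of~\cite{MS95, C93, BG95} return $O(mk\log k)$ points, in time exponential in $m$. For finite sets of Euclidean diameter one, the algorithm of~\cite{BHR19} is polynomial in $m$ and returns $O(k\epsilon^{-2/3})$ points with error $O(\epsilon^{1/3})$. A guarantee with more than $k$ points cannot simply be traded for one with $k$ points, since the loss of a single point can increase the error by an arbitrary factor. Methods for near-separable matrix factorization~\cite{BRRT12, G13} do return $k$ points, but their error bounds depend on the conditioning of the unknown optimal points.

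We answer the question affirmatively in every dimension and for every norm (Theorem~\ref{thm_CP}). From a finite $\epsilon$-solution with $N$ points we compute a finite $(\kappa\epsilon)$-solution with at most $k$ points, where
\begin{align*}
\kappa = O(\Phi(k,m)), \qquad \Phi(k,m) := \log^3 (2\min\{k,m\}) + \log^* k,
\end{align*}
and $\log^*$ is the iterated logarithm. Thus, the multiplier is $O(\log^* k)$ in any fixed dimension and $O(\log^3 (2k))$ regardless of the dimension. It does not depend on $N$, on $\epsilon$, or on the shape of $Y$. The expected number of arithmetic operations and auxiliary convex programs is polynomial in $N$ and $m$. To the best of our knowledge, no bound of this kind was known, even for $m=4$. The finite problem behind the result (Theorem~\ref{thm_main}) is the worst-case-error version of archetypal analysis~\cite{CB94}.

Two limitations should be kept in mind. The method starts from a solution that has already been computed, and $N$ may be exponential in $m$. Moreover, the absolute constant produced by the proof is very large, so we make no claim about practical performance.

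The closest precedent concerns Pareto sets \emph{without} convex hulls. There, each point has to be approximated by a single selected point. The best choice of $k$ points is then an asymmetric $k$-center problem~\cite{DY09}, which can be approximated within $O(\log^* k)$, see~\cite{PV98, Ar01}. In our problem a point is approximated by a convex combination of selected points, so this reduction does not apply.

The proof has three parts. First, we associate to the given points a convex program that expresses each of them through the others. Programs of this type were introduced in~\cite{EMOSX12, BRRT12}. Second, we read an optimal solution as a Markov chain and extract $O(k)$ points from it. Here we use the familiar idea that a bounded monotone entropy must have a small increment, see for example~\cite{KV83, BDKY15}, as well as an iterated covering step in the spirit of~\cite{PV98}. Third, we remove the constant factor from the size: either many of the remaining points can be dropped, or one of them can take the place of a point of an optimal solution. The points that we return are averages of the given ones. This is unavoidable (Example~\ref{ex_average}). It is also harmless for the associated multi-objective problem, where every feasible point is a minimizer~\cite{KR22}.

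Section~\ref{sec_prelim} fixes the notation and the solution concepts. Section~\ref{sec_CP} states and proves the main result and gives examples. Section~\ref{sec_CVOP} treats convex vector optimization, and Section~\ref{sec_limits} gives lower bounds for the multiplier.

\section{Preliminaries}
\label{sec_prelim}
\subsection{Notation}
We fix a norm $\|\cdot\|$ on $\R^m$ and write $B_\epsilon$ for its closed ball of radius $\epsilon$ around the origin. Sums of sets are Minkowski sums. We set $0 \cdot A = \{0\}$, also if $A$ is empty. The vector of ones is $\one$ and the unit vectors are $e^{(i)}$. The logarithm $\log$ has base two, and $\log^* k$ is the number of times that it must be applied to $k$ to obtain a value of at most one. The constants $c_0, c_1, \dots$ and those implied by $O(\cdot)$ are absolute.

For a nonnegative vector $\nu$ and an index set $U$ we write $\nu(U) = \sum_{u \in U} \nu_u$, and $|\nu|$ is the sum of all entries. For a finite set, $|\cdot|$ is the cardinality. The $i$-th row of a matrix $M$ is $M_i$. For probability vectors $\mu, \nu$ we put
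\[
\tv(\mu,\nu) = \max_U |\mu(U) - \nu(U)| = \sum_u (\mu_u - \nu_u)^+.
\]

\subsection{Solution Concepts}
We follow~\cite{KR22}. Problem~\eqref{CP} is \textbf{bounded} if $Y$ is bounded. It is \textbf{self-bounded} if $Y \neq \R^m$ and $Y$ lies in the sum of a polytope and the recession cone $(\cl Y)_\infty$. In both cases, a nonempty finite set $\bar S \subseteq S$ is a \textbf{finite $\epsilon$-solution} if
\begin{align}
\label{eq_solCP}
Y \subseteq \conv \proj_y [\bar S] + (\cl Y)_\infty + B_\epsilon,
\end{align}
where $\proj_y(x,y) = y$. In the bounded case $(\cl Y)_\infty = \{0\}$.

Let $C \subseteq \R^m$ be a pointed convex cone with nonempty interior, let $\mathcal{X} \subseteq \R^n$ be convex and let $\Gamma : \mathcal{X} \to \R^m$ be $C$-convex. The problem
\begin{align}
\label{CVOP}
\tag{CVOP}
\min \Gamma(x) \text{ with respect to } \leq_C \text{ subject to } x \in \mathcal{X}
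\end{align}
has the convex upper image $\mathcal{G} = \cl(\Gamma[\mathcal{X}] + C)$. We always assume that $C$ is closed. The problem is \textbf{self-bounded} if $\mathcal{G} \neq \R^m$ and $\mathcal{G}$ lies in a translate of $\mathcal{G}_\infty$. It is \textbf{bounded} if, in addition, $\mathcal{G}_\infty = C$. Fix $c \in \interior C$ with $\|c\|=1$. A nonempty finite set $\bar X \subseteq \mathcal{X}$ is a \textbf{finite $\epsilon$-infimizer} if
\begin{align}
\label{eq_solCVOP}
\mathcal{G} \subseteq \conv \Gamma[\bar X] + \mathcal{G}_\infty - \epsilon \{c\},
\end{align}
see~\cite{LRU14, KR22}. It is a \textbf{finite $\epsilon$-solution} if, moreover, each $x \in \bar X$ is a minimizer, that is, $\Gamma(x) \notin \Gamma[\mathcal{X}] + C \setminus \{0\}$.

The multi-objective problem associated to~\eqref{CP} is
\begin{align}
\label{MOCP}
\min \begin{pmatrix} y \\ -\trans{\one} y \end{pmatrix} \text{ with respect to } \leq_{\R^{m+1}_+} \text{ subject to } (x,y) \in S.
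\end{align}
Its objectives add up to zero, so all of its feasible points are minimizers.

\section{Reducing a Solution of a Convex Projection}
\label{sec_CP}
\subsection{Definitions and Main Results}
The inclusions~\eqref{eq_solCP} and~\eqref{eq_solCVOP} can be treated together. A \textbf{gauge} is a sublinear function $\rho : \R^m \to [0,\infty)$. It need not be symmetric, and it may vanish outside of the origin. Its sublevel sets
\[
E_t = \{ z \in \R^m \mid \rho(z) \leq t \}, \qquad t \geq 0,
\]
are closed and convex. They satisfy $E_s + E_t = E_{s+t}$, and $\lambda E_t = E_{\lambda t}$ for $\lambda > 0$. For~\eqref{CP} we use the gauge $\rho(z) = \dist(z, (\cl Y)_\infty)$, for which $E_t = (\cl Y)_\infty + B_t$.

\begin{definition}
An \textbf{$\epsilon$-cover} of a convex set $Y$ is a nonempty finite set $Z \subseteq Y$ with $Y \subseteq \conv Z + E_\epsilon$.
\end{definition}

Our procedures receive $N$ points of $\R^m$. A \textbf{subproblem} is a convex program with a linear objective and a number of variables and constraints that is polynomial in $N$ and $m$. Each constraint is either linear or has the form $\rho(\text{affine}) \leq \text{affine}$. For a polyhedral gauge this is a linear program, and for the Euclidean norm it is a second-order cone program.

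\begin{definition}
A randomized procedure is \textbf{efficient} if its output is always correct and its expected number of arithmetic operations, random draws and solved subproblems is polynomial in $N$ and $m$.
\end{definition}

Points in the convex hull of the input are always stored and returned as lists of convex coefficients. The bit complexity is discussed in Remark~\ref{rem_bits}.

\begin{theorem}
\label{thm_CP}
Let~\eqref{CP} be bounded, or self-bounded with a known recession cone $(\cl Y)_\infty$. Let $\epsilon>0$, let a finite $\epsilon$-solution with $N$ points be given, and let $k$ be the smallest size of any finite $\epsilon$-solution. Then a finite $(\kappa\epsilon)$-solution with at most $k$ points can be computed efficiently, where $\kappa = O(\Phi(k,m))$. The number $k$ need not be known.
\end{theorem}

This is a consequence of the following statement about polytopes.

\begin{theorem}
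\label{thm_main}
Let $\rho$ be a gauge, let $\epsilon > 0$ and let $K = \conv\{y_1, \dots, y_N\} \subseteq \R^m$. Let $k$ be the smallest size of an $\epsilon$-cover of $K$. Then a $(\kappa\epsilon)$-cover of $K$ with at most $k$ points can be computed efficiently, where $\kappa = O(\Phi(k,m))$. The number $k$ need not be known.
\end{theorem}

\begin{corollary}
\label{cor_transfer}
Let $\{y_1, \dots, y_N\}$ be an $\epsilon$-cover of a convex set $Y$, and let $k$ be the smallest size of an $\epsilon$-cover of $Y$. Then a $(\kappa\epsilon)$-cover $Z \subseteq \conv\{y_1, \dots, y_N\}$ of $Y$ with $|Z| \leq k$ can be computed efficiently, where $\kappa = O(\Phi(k,m))$.
\end{corollary}
\begin{proof}
Let $K = \conv\{y_1,\dots,y_N\}$, so that $K \subseteq Y \subseteq K + E_\epsilon$. For each point $z^*$ of a smallest $\epsilon$-cover of $Y$, choose $z \in K$ with $\rho(z^* - z) \leq \epsilon$. These points form a $(2\epsilon)$-cover of $K$. As $\Phi$ is nondecreasing in $k$, Theorem~\ref{thm_main} with the tolerance $2\epsilon$ returns $Z \subseteq K$ with $|Z| \leq k$ and $K \subseteq \conv Z + E_{2\kappa'\epsilon}$, where $\kappa' = O(\Phi(k,m))$. Hence, $Y \subseteq \conv Z + E_{(2\kappa'+1)\epsilon}$.
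\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_CP}]
The $\epsilon$-covers of $Y$ are exactly the images of the finite $\epsilon$-solutions. Apply Corollary~\ref{cor_transfer} to the images of the given points $(x_i, y_i) \in S$. For each returned point $\sum_i \mu_i y_i$, the point $\sum_i \mu_i (x_i,y_i)$ is feasible, because $S$ is convex.
\end{proof}

\subsection{An Associated Convex Program}
This subsection proves Theorem~\ref{thm_main}. We fix $\rho$, $\epsilon$ and $K = \conv\{y_1, \dots, y_N\}$.

The points that have already been selected will be recorded together with an error allowance. A \textbf{region} is a set
\[
A = \conv \bigcup_{f \in F} (\{f\} + E_{t_f}),
\]
where $F \subseteq K$ is finite, possibly empty, and $t_f \geq 0$. If $A$ is a region and $V \subseteq K$ is finite, then $\conv(A \cup V) + E_t$ is a region as well. The allowance $t_f$ is used only in proportion to the coefficient of $f$ in a convex combination. This will keep errors from multiplying.

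\begin{definition}
A matrix $M \in \R_+^{N \times N}$ with row sums at most one is \textbf{feasible} for a region $A$ if
\begin{align}
\label{eq_feasible}
y_i \in \sum_{v=1}^N M_{iv} y_v + (1 - |M_i|) A + E_\epsilon \qquad \text{for } i = 1, \dots, N.
\end{align}
The \textbf{weight} of $A$ is
\begin{align}
\label{eq_weight}
\omega(A) = \min \Big\{ \sum_{v=1}^N \max_i M_{iv} \;\Big\vert\; M \text{ is feasible for } A \Big\}.
\end{align}
\end{definition}

Condition~\eqref{eq_feasible} says that there are $\lambda_{if} \geq 0$ with $|M_i| + \sum_f \lambda_{if} = 1$ and
\[
\rho\Big( y_i - \sum_v M_{iv} y_v - \sum_f \lambda_{if} f \Big) \leq \epsilon + \sum_f \lambda_{if} t_f .
\]
All our regions will have $O(N)$ generators, so~\eqref{eq_weight} is a subproblem. Its feasible set is compact and contains the identity matrix. A membership test for a region is a subproblem, too. The weight is a lower bound for the number of points that are still needed.

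\begin{lemma}
\label{lemma_relax}
If $W \subseteq K$ is finite and $K \subseteq \conv(A \cup W) + E_\epsilon$, then $\omega(A) \leq |W|$.
\end{lemma}
\begin{proof}
Let $\lambda_{iz}$ be the coefficient of $z \in W$ in a representation of $y_i$, and write $z = \sum_v \mu_{zv} y_v$ as a convex combination. Then $M_{iv} = \sum_z \lambda_{iz}\mu_{zv}$ defines a feasible matrix, and $\max_i M_{iv} \leq \sum_z \mu_{zv}$. Now sum over $v$.
\end{proof}

\subsubsection{Lowering the Weight}
Put $\gamma = 1/608$ and $\alpha = \gamma/8$. The central step lowers the weight by a constant factor, using a number of points that is proportional to the weight.

\begin{proposition}
\label{prop_step}
Let $k \leq N$ be a positive integer. There is an integer $T = O(\log^2(2\min\{k,m\}))$ with the following property. For every region $A$ with $1/2 < \omega(A) \leq k$, one can efficiently find $V \subseteq K$ with $|V| \leq c_2\, \omega(A)$ and
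\begin{align}
\label{eq_step}
\omega\big( \conv(A \cup V) + E_{T\epsilon/\alpha} \big) \leq (1-\alpha^2)\, \omega(A).
\end{align}
\end{proposition}

Three lemmas prepare the proof. For $\beta \in (0,1]$, we say that a point $y$ is \textbf{$\beta$-absorbed} by a region $A$ if $y \in \lambda A + (1-\lambda) K$ for some $\lambda \in [\beta,1]$. Note that
\begin{align}
\label{eq_charge}
y \in \lambda A + (1-\lambda) K + E_t, \;\; \lambda \in [\beta,1] \quad \Longrightarrow \quad y \text{ is $\beta$-absorbed by } A + E_{t/\beta}.
\end{align}

\begin{lemma}
\label{lemma_subst}
Let $A \subseteq A'$ be regions, let $M$ be optimal for $A$, and put $w_v = \max_i M_{iv}$. Let $G$ be a set of indices $v$ for which $y_v$ is $\beta$-absorbed by $A'$, and let $G^c$ be its complement. Then
\begin{enumerate}
\item $\omega(A') \leq \omega(A) - \beta\, w(G)$,
\item $\omega(A' + E_{\epsilon/\beta}) \leq w(G^c)/\beta$.
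\end{enumerate}
\end{lemma}
\begin{proof}
For $v \in G$ write $y_v \in \sum_u R_{vu} y_u + (1-|R_v|) A'$ with $R_v \geq 0$ and $|R_v| \leq 1-\beta$. For $v \notin G$ put $R_v = 0$. Let $M'$ arise from $M$ by setting the columns in $G$ to zero, and let $D = MR$. Substitution into~\eqref{eq_feasible} shows that $M' + D$ is feasible for $A'$. The column maxima of $M'$ add up to $w(G^c)$, and those of $D$ to at most $\sum_v w_v |R_v| \leq (1-\beta) w(G)$. This proves the first claim.

For the second claim put $\ell = \one - (M'+D)\one$. Then $\ell_i \geq \beta M_i(G) \geq \beta |D_i|$ and
\[
y_i = \sum_u D_{iu} y_u + \sum_u M'_{iu} y_u + \ell_i a_i + e_i
\]
with $a_i \in A'$ and $e_i \in E_\epsilon$, where terms with $\ell_i=0$ are omitted. The row sums of $D$ are at most $1-\beta$. Hence, $H = (I-D)^{-1}$ is nonnegative with row sums at most $1/\beta$, and
\[
y_i = \sum_u (HM')_{iu} y_u + \sum_j H_{ij} \ell_j a_j + \sum_j H_{ij} e_j .
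\]
Here $HM'\one + H\ell = H(I-D)\one = \one$. Moreover, $H\one = \one + HD\one \leq \one + H\ell/\beta$, so the last sum lies in $E_\epsilon + (H\ell)_i E_{\epsilon/\beta}$. Therefore, $HM'$ is feasible for $A' + E_{\epsilon/\beta}$. Its $u$-th column vanishes for $u \in G$ and is bounded by $w_u/\beta$ otherwise.
\end{proof}

The next lemma is the only place where the dimension enters. We use the following case of the $\varepsilon$-net theorem~\cite{HW87, BEHW89}. There is a constant $c_0$ such that, for every finitely supported probability measure on $\R^m$, a sample of at least $c_0 m$ independent draws meets all open halfspaces of measure greater than $1/2$ with probability at least $3/4$. Put $c_1 = \max\{2c_0, 16\}$.

\begin{lemma}
\label{lemma_sample}
Let $\pi$ be a probability vector on $\{0, 1, \dots, N\}$ and let $\beta, \theta > 0$. Let $\nu \in \R^N_+$ satisfy $|\nu| \geq \beta$ and $\nu_u \leq \theta \pi(u)$ for $u \geq 1$. Draw at least $c_1 m \theta/\beta$ indices independently from $\pi$, and let $V$ consist of the points $y_u$ for the drawn indices $u \geq 1$. Then, with probability at least $1/2$,
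\[
\sum_u \nu_u y_u \in \frac{|\nu|}{2} \conv V + \frac{|\nu|}{2} K .
\]
\end{lemma}
\begin{proof}
Accept a drawn index $u \geq 1$ with probability $\nu_u/(\theta\pi(u))$. The number of accepted draws is binomial with mean at least $c_1 m$. By Chebyshev's inequality, it is at least $c_0 m$ with probability at least $3/4$. Given their number, the accepted draws are independent with law $\nu/|\nu|$. So with probability at least $9/16$, the set $V$ meets every open halfspace to which $\nu/|\nu|$ gives measure greater than $1/2$. In this event, the mean of any linear function $\varphi$ under $\nu/|\nu|$ is at most $\frac12 \max_V \varphi + \frac12 \max_K \varphi$. The claim follows by separation.
\end{proof}

The third lemma concerns a finite Markov chain $\xi_0, \xi_1, \dots$ with transition matrix $P$. Let $\pi_t$ be the law of $\xi_t$. At each time we consider only states of positive probability. For times $a < b$ and a fixed $\theta > 0$ define
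\[
g_{ab}(i,u) = \frac{(P^{b-a})_{iu}}{\pi_b(u)}, \qquad J(a,b) = \Exp \ln\Big( 1 + \frac{g_{ab}(\xi_a,\xi_b)}{\theta} \Big).
\]
The quantity $J$ is a mutual information in which densities below $\theta$ are suppressed. Let $\sigma_{ab}(u)$ be the conditional law of $\xi_a$ given $\xi_b = u$. It assigns the probability $\pi_a(i) g_{ab}(i,u)$ to the state $i$.

\begin{lemma}
\label{lemma_info}
For $a < b < t$ we have $J(a,b) \geq J(a,t)$ and
\[
\Exp\, \tv\big( \sigma_{ab}(\xi_b), \sigma_{at}(\xi_t) \big) \leq \Prob\big( g_{at}(\xi_a,\xi_t) < \theta \big) + 2 \sqrt{J(a,b) - J(a,t)} .
\]
\end{lemma}
\begin{proof}
The identity $P^{t-a} = P^{b-a}P^{t-b}$ gives
\begin{align}
\label{eq_mean}
g_{at}(i,u) = \Exp\big[ g_{ab}(i,\xi_b) \mid \xi_t = u \big].
\end{align}
Let $\zeta$ have law $\pi_a$ and be independent of the chain. Put $s = g_{ab}(\zeta,\xi_b)/\theta$ and $s_0 = g_{at}(\zeta,\xi_t)/\theta$. Then $s_0 = \Exp[s \mid \zeta, \xi_t]$ and $\theta\, \Exp s_0 = 1$. With $f(x) = x \ln(1+x)$, we have $J(a,b) = \theta\, \Exp f(s)$ and $J(a,t) = \theta\, \Exp f(s_0)$. Hence,
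\[
J(a,b) - J(a,t) = \theta\, \Exp\big[ f(s) - f(s_0) - f'(s_0)(s-s_0) \big].
\]
As $f''(x) \geq 1/(1+x)$, the integrand is nonnegative. On the event $\Omega = \{s_0 \geq 1,\ s \leq s_0\}$ it is at least $(s_0-s)^2/(4s_0)$.

The expected total variation distance equals $\theta\, \Exp (s_0-s)^+$. The event $\{s_0<1\}$ contributes at most $\theta\, \Exp[s_0 ; s_0 < 1] = \Prob(g_{at}(\xi_a,\xi_t)<\theta)$. By the Cauchy--Schwarz inequality, the remaining contribution is at most
\[
\Big( \theta\, \Exp\Big[ \frac{(s_0-s)^2}{s_0} ; \Omega \Big] \Big)^{1/2} (\theta\, \Exp s_0)^{1/2} \leq 2\sqrt{J(a,b)-J(a,t)}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_step}]
Write $\omega = \omega(A)$. Let $M$ be optimal for $A$, with column maxima $w_1,\dots,w_N$. We will find $V$ and an index set $G$ with $w(G) \geq \alpha\omega$ such that for each $i \in G$
\begin{align}
\label{eq_goal}
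y_i \in \lambda \conv(A \cup V) + (1-\lambda) K + E_{T\epsilon} \quad \text{for some } \lambda \in [\alpha,1].
\end{align}
By~\eqref{eq_charge} and Lemma~\ref{lemma_subst}~(1), this implies~\eqref{eq_step}.

\medskip\noindent\textit{The chain.}
Extend $M$ to a stochastic matrix $P$ on $\{0,\dots,N\}$ by $P_{i0} = 1 - |M_i|$ and $P_{00} = 1$. Start the chain from $\pi_0(i) = w_i/\omega$, $i \geq 1$. Iterating~\eqref{eq_feasible} yields
\begin{align}
\label{eq_iterate}
y_i \in \sum_{u \geq 1} (P^t)_{iu}\, y_u + (P^t)_{i0}\, A + E_{t\epsilon}.
\end{align}
Put $w_0 = 1$. Then $(P^t)_{iu} \leq w_u$ for all states $i,u$ and all $t \geq 1$, and $\sum_{u \geq 0} w_u = \omega + 1 \leq 3\omega$. Define
\[
\theta_1 = \max\{\gamma, \omega/m\}, \qquad \theta = \gamma\theta_1,
\]
and form $J$ with this $\theta$. We have $\Exp\, g_{ab}(\xi_a,\xi_b) \leq \Exp [w_{\xi_b}/\pi_b(\xi_b)] \leq 3\omega$. So Jensen's inequality gives
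\begin{align}
\label{eq_range}
0 \leq J(a,b) \leq \ln(1 + 3\omega/\theta) \leq \Lambda := \big\lceil \log(1 + 3\gamma^{-2} \min\{k,m\}) \big\rceil .
\end{align}
Set $L = 4\Lambda/\gamma^2$ and $T = 1 + L(L+1)$. These are integers, and $2\sqrt{\Lambda/L} = \gamma$.

\medskip\noindent\textit{Case 1: $\Prob(g_{0t}(\xi_0,\xi_t) < \theta_1) > \gamma$ for some $1 \leq t \leq T$.}
This probability is a partial sum of terms $\pi_0(i)\pi_t(u) g_{0t}(i,u)$ with $g_{0t}(i,u)<\theta_1$, so it is at most $\theta_1$. Thus, $\theta_1 > \gamma$, which means that $\theta_1 = \omega/m$. Let $V$ be obtained from $\lceil 4c_1\omega/\gamma \rceil$ independent draws from $\pi_t$.

Let $G_0$ consist of those $i$ for which the row $(P^t)_i$ gives mass at least $\gamma/2$ to the set $\{u \mid g_{0t}(i,u) < \theta_1\}$. Then $\pi_0(G_0) \geq \gamma/2$. Let $i \in G_0$. If $(P^t)_{i0} \geq \gamma/4$, then~\eqref{eq_goal} follows from~\eqref{eq_iterate}. Otherwise, the restriction $\nu$ of $(P^t)_i$ to $\{u \geq 1 \mid g_{0t}(i,u) < \theta_1\}$ satisfies $|\nu| \geq \gamma/4$ and $\nu \leq \theta_1\pi_t$. By Lemma~\ref{lemma_sample} and~\eqref{eq_iterate}, relation~\eqref{eq_goal} then holds with probability at least $1/2$. Hence, the set $G$ of all $i$ that satisfy~\eqref{eq_goal} has $\Exp\, \pi_0(G) \geq \gamma/4 = 2\alpha$. It follows that $\pi_0(G) \geq \alpha$ with probability at least $\alpha$.

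\medskip\noindent\textit{Case 2: $\Prob(g_{0t}(\xi_0,\xi_t) < \theta_1) \leq \gamma$ for all $1 \leq t \leq T$.}
We will group the states into $O(\omega)$ cells and take one barycenter from each cell.

\smallskip\noindent\textit{Choice of times.}
Consider the times $a_j = 1 + j(L+1)$ for $j = 0,\dots,L$. By~\eqref{eq_range}, there is $j<L$ with $J(0,a_j) - J(0,a_{j+1}) \leq \Lambda/L$. Put $a = a_j$. Likewise, there is $b \in \{a+1,\dots,a+L\}$ with $J(a,b) - J(a,b+1) \leq \Lambda/L$. Put $t = b+1 \leq a_{j+1} \leq T$. By monotonicity, $J(0,a) - J(0,t) \leq \Lambda/L$. As $\theta \leq \theta_1$, Lemma~\ref{lemma_info} for the times $0<a<t$ gives
\begin{align}
\label{eq_tv1}
\Exp\, \tv\big( \sigma_{0a}(\xi_a), \sigma_{0t}(\xi_t) \big) \leq 2\gamma .
\end{align}
Conditioning on $(\xi_0,\xi_a)$ shows that
\[
\Exp\, \frac{g_{0t}(\xi_0,\xi_t)}{g_{at}(\xi_a,\xi_t)} = \Exp\, \frac{(P^t)_{\xi_0\xi_t}}{(P^{t-a})_{\xi_a\xi_t}} \leq 1 .
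\]
If $g_{at}(\xi_a,\xi_t) < \theta$, then either $g_{0t}(\xi_0,\xi_t) < \theta_1$ or this ratio exceeds $1/\gamma$. So $\Prob(g_{at}(\xi_a,\xi_t) < \theta) \leq 2\gamma$, and Lemma~\ref{lemma_info} for the times $a<b<t$ gives
\begin{align}
\label{eq_tv2}
\Exp\, \tv\big( \sigma_{ab}(\xi_b), \sigma_{at}(\xi_t) \big) \leq 3\gamma .
\end{align}
From now on we abbreviate $r_u = \sigma_{at}(u)$.

\smallskip\noindent\textit{The cells.}
For a state $v$ at time $b$, let $U_v$ be the set of states $u$ at time $t$ with $\tv(\sigma_{ab}(v), r_u) \leq 1/24$. Call $v$ \emph{regular} if $P_v(U_v) \geq 1/2$. By~\eqref{eq_tv2}, $\Prob(\xi_t \notin U_{\xi_b}) \leq 72\gamma$. Conditioning on $\xi_b$, we obtain
\begin{align}
\label{eq_regular}
\Prob\big( \xi_b \text{ is not regular or } \xi_t \notin U_{\xi_b} \big) \leq 2\,\Prob(\xi_t \notin U_{\xi_b}) \leq 144\gamma .
\end{align}
Choose a maximal family of regular states $v_1,\dots,v_q$ with pairwise disjoint sets $U_{v_j}$. Each of these sets has $w$-mass at least $1/2$, so $q \leq 6\omega$. Let the cell $Q_j$ consist of the states $u$ at time $t$ that satisfy $\tv(\sigma_{ab}(v_j), r_u) \leq 1/8$ and lie in no earlier cell. Empty cells are discarded. Then
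\begin{align}
\label{eq_diam}
\tv(r_u, r_{u'}) \leq 1/4 \qquad \text{for } u,u' \in Q_j .
\end{align}
If $v$ is regular, then $U_v$ meets some $U_{v_j}$. By the triangle inequality, $U_v$ is then contained in the union of the cells. So by~\eqref{eq_regular}, the state $\xi_t$ lies outside of all cells with probability at most $144\gamma$.

\smallskip\noindent\textit{A lower bound on a whole cell.}
Call a pair $(i,u)$ \emph{flat} if
\[
r_u\big( \{ v \mid g_{0a}(i,v) \geq \tfrac12 g_{0t}(i,u) \} \big) \geq \tfrac12 .
\]
Written out,~\eqref{eq_tv1} reads
\[
\sum_{i,u} \pi_0(i)\pi_t(u) \sum_v r_u(v) \big( g_{0t}(i,u) - g_{0a}(i,v) \big)^+ \leq 2\gamma .
\]
If $(i,u)$ is not flat, then the inner sum is at least $g_{0t}(i,u)/4$. Hence, $(\xi_0,\xi_t)$ fails to be flat with probability at most $8\gamma$.

Now let $(i,u)$ be flat and $u \in Q_j$. For \emph{every} $u' \in Q_j$, the set in the definition of flatness has $r_{u'}$-measure at least $1/4$, by~\eqref{eq_diam}. So~\eqref{eq_mean} yields
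\[
g_{0t}(i,u') = \sum_v r_{u'}(v)\, g_{0a}(i,v) \geq \tfrac18\, g_{0t}(i,u).
\]
With $d_{ij} = \min_{u' \in Q_j} g_{0t}(i,u')$ we conclude that
\[
\sum_j d_{ij}\, \pi_t(Q_j) \geq \tfrac18\, \Prob\big( (\xi_0,\xi_t) \text{ is flat and } \xi_t \text{ lies in a cell} \mid \xi_0 = i \big).
\]
The event on the right fails with unconditional probability at most $152\gamma = 1/4$. Thus, there is a set $G$ with $\pi_0(G) \geq 1/2$ such that
\begin{align}
\label{eq_mass}
\sum_j d_{ij}\, \pi_t(Q_j) \geq 1/16 \qquad \text{for } i \in G.
\end{align}

\smallskip\noindent\textit{The new points.}
For each cell $Q_j \neq \{0\}$, let $V$ contain the barycenter of the points $y_u$, $u \in Q_j \setminus \{0\}$, with weights proportional to $\pi_t(u)$. By the definition of $d_{ij}$, we have $(P^t)_{iu} \geq d_{ij}\pi_t(u)$ for all $u \in Q_j$. We split off these amounts in~\eqref{eq_iterate}. They combine to multiples of points of $V$ and, for $u=0$, to a multiple of $A$. All remaining coefficients are nonnegative. Together with~\eqref{eq_mass}, this proves~\eqref{eq_goal} with $\lambda \geq 1/16$ for all $i \in G$.

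\medskip\noindent\textit{The procedure.}
Generate the set $V$ of Case~1 for every $t \leq T$, and the set $V$ of Case~2 for all $1 \leq a < b < T$. Each has at most $c_2\omega$ points, where $c_2 = 4c_1/\gamma + 2$. Test~\eqref{eq_step} for each of them by solving~\eqref{eq_weight}. With probability at least $\alpha$ one of them passes the test. Otherwise, repeat.
\end{proof}

\subsubsection{Covers of Proportional Size}
We will use the following observation twice.

\begin{lemma}
\label{lemma_elim}
Let $A$ be convex and let $D$ be a nonnegative square matrix with row sums at most $1/2$. If points $z_i$ satisfy $z_i \in \sum_j D_{ij} z_j + (1-|D_i|) A + E_\delta$ for all $i$, then they all lie in $A + E_{2\delta}$.
\end{lemma}
\begin{proof}
Write $z_i = \sum_j D_{ij} z_j + (1-|D_i|) a_i$ with $a_i \in A + E_{2\delta}$. The matrix $(I-D)^{-1}$ is nonnegative and maps $\one - D\one$ to $\one$. So each $z_i$ is a convex combination of the points $a_j$.
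\end{proof}

\begin{proposition}
\label{prop_prop}
There is a constant $c_3 \geq 1$ with the following property. Let $A$ be a region and let $h \leq N$ be a positive integer with $\omega(A) \leq h$. Then one can efficiently find $V \subseteq K$ with
\[
|V| \leq c_3 h \qquad \text{and} \qquad K \subseteq \conv(A \cup V) + E_{c_3 \Phi(h,m)\epsilon}.
\]
\end{proposition}
\begin{proof}
We start from $\tilde A = A$. Each round replaces $\tilde A$ by a region $\conv(\tilde A \cup V') + E_\delta$, and we call $\delta$ the cost of the round. We stop as soon as $\omega(\tilde A) \leq 1/2$. An optimal matrix then has row sums at most $1/2$, so $K \subseteq \tilde A + E_{2\epsilon}$ by Lemma~\ref{lemma_elim}. If $V$ is the union of the sets $V'$ and $\Delta$ is the total cost, then $\tilde A \subseteq \conv(A \cup V) + E_\Delta$. It therefore suffices to achieve $|V| = O(h)$ and $\Delta = O(\Phi(h,m))\epsilon$.

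\smallskip\noindent\textit{First phase.}
Apply Proposition~\ref{prop_step} with $k=h$ as long as $\omega(\tilde A) > \max\{1/2, h/m\}$. The weights decrease geometrically. So there are $O(\log(2\min\{h,m\}))$ rounds, which select at most $c_2 h/\alpha^2$ points. Their total cost is $O(\log^3(2\min\{h,m\}))\epsilon$.

\smallskip\noindent\textit{Second phase.}
We maintain a number $r \geq 1$ with $\omega := \omega(\tilde A) \leq h/(mr)$, starting from $r=1$. Suppose that $\omega > 1/2$. Let $M$ be optimal for $\tilde A$, with column maxima $w$, and put $q = \lceil \sqrt r\, \rceil + 3$. Let $V'$ be obtained from $q$ independent batches of $\lceil 2c_1 m\omega \rceil$ draws from $w/\omega$. Then $|V'| = O(qm\omega) = O(h/\sqrt r)$.

Let $G$ be the set of all $i$ for which $y_i$ is $\frac12$-absorbed by $A' = \conv(\tilde A \cup V') + E_{2\epsilon}$. If $|M_i| \leq 1/2$, then $i \in G$ by~\eqref{eq_feasible} and~\eqref{eq_charge}. Otherwise, apply Lemma~\ref{lemma_sample} to each batch, with $\nu = M_i$, $\theta = \omega$ and $\beta = 1/2$. If one batch succeeds, then~\eqref{eq_feasible} puts the coefficient $1 - |M_i|/2 \geq 1/2$ on $\conv(\tilde A \cup V')$, and again $i \in G$. Hence, $\Exp\, w(G^c) \leq 2^{-q}\omega$. By Markov's inequality and Lemma~\ref{lemma_subst}~(2), with probability at least $1/2$ we have
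\[
\omega(A' + E_{2\epsilon}) \leq 2^{2-q}\omega .
\]
We repeat the draws until this holds. Then we replace $\tilde A$ by $A' + E_{2\epsilon}$, at cost $4\epsilon$, and $r$ by $2^{q-2} r \geq 2^{\sqrt r + 1} r$.

The number $r$ at least quadruples in every round, so this phase selects $O(h)$ points. After two rounds the quantity $s = \sqrt r/4$ is at least one. From then on, each round replaces $s$ by a number that is at least $2^s$. The phase has ended once $r \geq 2h$, which takes $O(1 + \log^* h)$ rounds.
\end{proof}

\subsubsection{Covers of Minimal Size}
Lemma~\ref{lemma_relax} and Proposition~\ref{prop_prop} with $A = \emptyset$ give a cover with $O(k)$ points. To remove the constant factor we need more than the weight. We compare the selected points with an actual optimal cover.

In the next two lemmas, $A$ is a region, $V \subseteq K$ is finite, $\eta \geq \epsilon$, and
\begin{align}
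\label{eq_current}
K \subseteq \conv(A \cup V) + E_\eta .
\end{align}
We call $z \in V$ \textbf{removable} if $z \in \conv(A \cup (V \setminus \{z\})) + E_{4\eta}$. This can be tested by one subproblem.

\begin{lemma}
\label{lemma_thin}
If all points of $V$ are removable, then one can efficiently find $V' \subseteq V$ with $|V'| \leq \frac78 |V|$ and $K \subseteq \conv(A \cup V') + E_{9\eta}$.
\end{lemma}
\begin{proof}
The tests provide a nonnegative matrix $D$ with zero diagonal and row sums at most one such that
\[
z \in \sum_{z' \in V} D_{zz'} z' + (1-|D_z|) A + E_{4\eta} \qquad \text{for } z \in V.
\]
Colour the points one after another with four colours. Give $z$ a colour that minimizes the sum of $D_{zz'} + D_{z'z}$ over the earlier points $z'$ of this colour. Then the entries of $D$ between points of equal colour add up to at most $|V|/4$. So at least half of the rows $D_z$ give mass at most $1/2$ to the colour class of $z$. Among the corresponding points, there is a set $R$ of one colour with $|R| \geq |V|/8$.

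Put $V' = V \setminus R$. Lemma~\ref{lemma_elim}, applied to the restriction of $D$ to $R \times R$ and to the convex set $\conv(A \cup V')$, shows that $R \subseteq \conv(A \cup V') + E_{8\eta}$. Now use~\eqref{eq_current}.
\end{proof}

\begin{lemma}
\label{lemma_exchange}
Let $W \subseteq K$ be finite with $K \subseteq \conv(A \cup W) + E_\epsilon$, and suppose that $z \in V$ is not removable. Let $A'$ be a region that contains $A$ and $\{z\} + E_{4\eta}$. Then there is $z^* \in W$ with
\[
K \subseteq \conv\big( A' \cup (W \setminus \{z^*\}) \big) + E_\epsilon .
\]
\end{lemma}
\begin{proof}
Let $O = \conv(A \cup (V \setminus \{z\}))$. By~\eqref{eq_current}, each $x \in W$ lies in $\lambda_x \{z\} + (1-\lambda_x) O + E_\eta$ for some $\lambda_x \in [0,1]$. Suppose that $\lambda_x \leq 1/2$ for all $x \in W$. Since $z \in \conv(A \cup W) + E_\epsilon$, we obtain $z \in \lambda \{z\} + (1-\lambda) O + E_{2\eta}$ for some $\lambda \leq 1/2$. Then $z \in O + E_{4\eta}$, a contradiction. So there is $z^* \in W$ with
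\[
z^* = \lambda z + (1-\lambda) o + e, \qquad \lambda > 1/2, \quad o \in O, \quad e \in E_\eta .
\]
Here and below, terms with coefficient zero are omitted. The convex set $\conv(A \cup W) + E_\epsilon$ contains $A$ and $K$, and hence $O$. Thus, $o = \mu z^* + (1-\mu) o' + e'$ with $\mu \in [0,1]$, $o' \in \conv(A \cup (W \setminus \{z^*\}))$ and $e' \in E_\epsilon$. Substituting this, we get
\[
\big( \lambda + (1-\lambda)(1-\mu) \big) z^* = \lambda \Big( z + \frac{e + (1-\lambda) e'}{\lambda} \Big) + (1-\lambda)(1-\mu)\, o' .
\]
The point in the large parentheses lies in $\{z\} + E_{4\eta} \subseteq A'$. Therefore, $z^* \in \conv(A' \cup (W \setminus \{z^*\}))$, and the claim follows.
\end{proof}

The tolerance in the conclusion of Lemma~\ref{lemma_exchange} is the same $\epsilon$ as in its assumption. So the lemma can be applied $k$ times without any accumulation of errors.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
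For a trial value $k' \in \{1, \dots, N\}$ put
\[
j_0 = \Big\lceil \frac{\ln c_3}{\ln(8/7)} \Big\rceil, \qquad \eta_j = 9^j c_3 \Phi(k',m)\epsilon, \qquad \tau = 4\eta_{j_0},
\]
and run the following procedure, starting from $F = \emptyset$.
\begin{enumerate}
\item Put $A = \conv F + E_\tau$ and $h = k' - |F|$. If $\omega(A) > h$, report failure. Otherwise, if $h = 0$, return $F$.
\item Compute $V$ from $A$ and $h$ by Proposition~\ref{prop_prop}, and put $j = 0$.
\item If $|V| \leq h$, return $F \cup V$.
\item If some $z \in V$ is not removable for $\eta = \eta_j$, add $z$ to $F$ and go to Step~1.
\item Replace $V$ by the set $V'$ of Lemma~\ref{lemma_thin}, increase $j$ by one and go to Step~3.
\end{enumerate}
Whenever Step~3 is reached,~\eqref{eq_current} holds with $\eta = \eta_j$, and $|V| \leq (7/8)^j c_3 h$. In particular, $j$ never exceeds $j_0$. A point that is added in Step~4 does not yet belong to $F$, because points of $F \subseteq A$ are removable. So Step~1 is executed at most $k'+1$ times, and the procedure is efficient.

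A returned set $Z$ has at most $k'$ points. If it is returned in Step~1, then the zero matrix is feasible for $A$, so $K \subseteq A + E_\epsilon$. If it is returned in Step~3, then~\eqref{eq_current} applies. In both cases
\[
K \subseteq \conv Z + E_{\tau + \eta_{j_0}}, \qquad \tau + \eta_{j_0} = 5 \cdot 9^{j_0} c_3\, \Phi(k',m)\, \epsilon .
\]

We claim that the procedure does not fail for $k' = k$. Indeed, at each execution of Step~1 there is a set $W \subseteq K$ with
\[
|W| \leq k - |F| \qquad \text{and} \qquad K \subseteq \conv(A \cup W) + E_\epsilon .
\]
Initially, $W$ is a smallest $\epsilon$-cover. As $4\eta_j \leq \tau$, Lemma~\ref{lemma_exchange} shows that Step~4 preserves this property. By Lemma~\ref{lemma_relax}, it implies $\omega(A) \leq h$.

Finally, try $k' = 1, 2, \dots$ and return the first set that is found. This happens for some $k' \leq k \leq N$, and $\Phi(k',m) \leq \Phi(k,m)$.
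\end{proof}

\begin{remark}
Randomness is needed only to replace $k$ by $\min\{k,m\}$. If we choose $\theta_1 = \gamma$ in the proof of Proposition~\ref{prop_step}, then Case~1 cannot occur, and~\eqref{eq_range} holds with $k$ in place of $\min\{k,m\}$. Running the first phase of Proposition~\ref{prop_prop} until the weight is at most $1/2$ then gives a deterministic procedure with $\kappa = O(\log^3(2k))$.
\end{remark}

\begin{remark}
\label{rem_bits}
Suppose that the points and $\epsilon$ are rational and that the epigraph of $\rho$ is given as a projection of a rational polyhedron. Then the procedure runs in expected polynomial time in the bit model, after one modification. Let $q$ be a positive integer with $q \geq N \max_{i,j} \rho(y_i - y_j)/\epsilon$, and of polynomial encoding length. Round the convex coefficients of each new point $z$ up or down to multiples of $1/q$, preserving their sum. The rounded point $z'$ satisfies $\rho(z-z') \leq \epsilon$. So it suffices to raise the cost of each round in Proposition~\ref{prop_prop} by $\epsilon$. All regions then have polynomial encoding length. Each round recomputes $M$ by linear programming and uses only its first $T$ powers, so encoding lengths do not build up.
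\end{remark}

\subsection{Examples}
In both examples the projection is the identity. The first one shows that decreasing the tolerance, as one does when solving~\eqref{CP} through~\eqref{MOCP}, can make every solution much too large.

\begin{example}
\label{ex_jump}
Use the Euclidean norm on $\R^4$. Let $\Pi$ be the convex hull of two regular $q$-gons that are centered at the origin and lie in orthogonal planes. It has $2q$ vertices and $q^2$ facets, one for each pair of edges. Write the facet inequalities as $\ell_F \leq 0$, where $\ell_F$ is the signed distance from the hyperplane of the facet $F$. Let $p_F$ be the barycenter of $F$, moved by $\epsilon$ along the outer normal. Let $Y = S$ be the convex hull of $\Pi$ and all points $p_F$. The $2q$ vertices of $\Pi$ form a finite $\epsilon$-solution.

Let $\epsilon$ be small. For distinct facets $F, F'$, the inequality $\ell_F + \ell_{F'} \leq 0$ then holds at all generators of $Y$. So no point of $Y$ violates two facet inequalities of $\Pi$. On the other hand, a finite $\delta$-solution with $\delta < \epsilon$ contains a point with $\ell_F > 0$ for every $F$. Hence, it has at least $q^2$ points. Theorem~\ref{thm_CP} reduces any such solution to at most $2q$ points, with tolerance $O(\log^* q)\epsilon$.
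\end{example}

The second example shows that Theorem~\ref{thm_main} would be false if the output had to be a subset of the input.

\begin{example}
\label{ex_average}
Let $Y = S \subseteq \R^m$ be the simplex with the vertices $-\one$ and $(m+1)e^{(i)} - \one$, $i = 1,\dots,m$. In problem~\eqref{MOCP}, these vertices have the objective values $(m+1)e^{(i)} - \one \in \R^{m+1}$, $i = 1,\dots,m+1$. Use the maximum norm and the direction $\one$. The origin alone is a finite $1$-solution of~\eqref{MOCP}. A single vertex is a finite $\delta$-solution only for $\delta \geq m+1$. Thus, if the vertices are given, then selecting one of them costs the multiplier $m+1$, although $\Phi(1,m+1) = 1$.
\end{example}

\section{Reducing a Solution of~\texorpdfstring{\eqref{CVOP}}{(CVOP)}}
\label{sec_CVOP}
For a self-bounded problem~\eqref{CVOP} we use the gauge
\[
\rho(z) = \min\{ t \geq 0 \mid z + tc \in \mathcal{G}_\infty \}.
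\]
It is finite because $c \in \interior C$ and $C \subseteq \mathcal{G}_\infty$. Its sublevel sets are $E_t = \mathcal{G}_\infty - t\{c\}$. Since Theorem~\ref{thm_main} allows asymmetric gauges, the multiplier depends neither on the cone nor on the direction.

\begin{theorem}
\label{thm_CVOP}
Let $C$ be closed and let~\eqref{CVOP} be bounded, or self-bounded with a known recession cone $\mathcal{G}_\infty$. Let $\epsilon > 0$, let a finite $\epsilon$-infimizer with $N$ points be given, and let $k$ be the smallest size of any finite $\epsilon$-infimizer.
\begin{enumerate}
\item A finite $(\kappa\epsilon)$-infimizer with at most $k$ points can be computed efficiently, where $\kappa = O(\Phi(k,m))$.
\item For the multi-objective problem~\eqref{MOCP}, this infimizer is a finite $(\kappa\epsilon)$-solution.
\item If $\mathcal{X}$ is compact and $\Gamma$ is continuous, then a finite $(\kappa\epsilon)$-solution with at most $k$ points is obtained by solving at most $k$ further scalar convex problems over $\mathcal{X}$.
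\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item By~\eqref{eq_solCVOP}, the image of a finite $\epsilon$-infimizer is an $\epsilon$-cover of $\mathcal{G}$. So Corollary~\ref{cor_transfer}, applied to the points $y_i = \Gamma(x_i)$, returns a $(\kappa\epsilon)$-cover $Z$ of $\mathcal{G}$ with $|Z| \leq k$. For $z = \sum_i \mu_i \Gamma(x_i) \in Z$ put $x_z = \sum_i \mu_i x_i \in \mathcal{X}$. The $C$-convexity of $\Gamma$ gives $z \in \{\Gamma(x_z)\} + C$. As $C \subseteq \mathcal{G}_\infty$, the points $x_z$ satisfy~\eqref{eq_solCVOP} with the tolerance $\kappa\epsilon$.

\item All feasible points of~\eqref{MOCP} are minimizers.

\item Since $C$ is closed and pointed, there is a vector $w$ with $\trans{w} d > 0$ for all $d \in C \setminus \{0\}$. Replace $x_z$ by an optimal solution of
\[
\min \trans{w}\Gamma(x) \text{ subject to } x \in \mathcal{X}, \; \Gamma(x) \leq_C \Gamma(x_z).
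\]
An optimal solution exists by compactness, and it is a minimizer of~\eqref{CVOP} by the choice of $w$. The replacement preserves~\eqref{eq_solCVOP}. \qedhere
\end{enumerate}
\end{proof}

For bounded problems, the same proof with the gauge $\rho(z) = \dist(z,C)$ covers the solution concept of~\cite{DLSW22}, which is based on the Hausdorff distance.

\section{Lower Bounds for the Multiplier}
\label{sec_limits}
We first show that the multiplier in Theorem~\ref{thm_CP} cannot be replaced by an absolute constant. A directed graph is \emph{layered} if its vertices are arranged in layers such that each arc leads from one layer to the next. We use the hardness result of Chuzhoy et al.~\cite{CGH05} for the asymmetric $k$-center problem, whose instances are layered. For every fixed positive integer $g$, given a layered graph and a number $k$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
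\item[(a)] there are $k$ vertices from which all vertices can be reached in at most one step;
\item[(b)] there are no $k$ vertices from which all vertices can be reached in at most $g$ steps.
\end{enumerate}

\begin{proposition}
\label{prop_hard}
Fix $\kappa \geq 1$. Consider the maximum norm and polytopes $Y = S$ given as convex hulls of integer points, with the dimension as part of the input. It is NP-hard to compute a finite $(\kappa\epsilon)$-solution that has no more points than a smallest finite $\epsilon$-solution.
\end{proposition}
\begin{proof}
Take $\epsilon = 2$, an integer $g \geq 4\kappa$ and a layered graph with $m$ vertices. Put $H = 2mg + m$ and $R = mH^2$. Let $d(v,u)$ be the length of a directed path from $v$ to $u$, or $H$ if there is none. This function satisfies the triangle inequality. Let $Y \subseteq \R^m$ be generated by the $2m$ points
\[
p_v = (d(v,u))_u, \qquad q_v = H\one + R e^{(v)} .
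\]
We show that a finite $2$-solution with at most $k+m$ points exists in case~(a), and that no finite $(g/2)$-solution of this size exists in case~(b). As $2\kappa \leq g/2$, the size of the output then distinguishes the two cases.

In case~(a), take all points $q_u$ and the points $p_v$ of the $k$ vertices. Let $x$ be a vertex and let $v$ be a chosen vertex with $d(v,x) \leq 1$. Then $p_v - p_x \leq \one$. Put $r = (p_x - p_v)^+$ and $t = |r|/R \leq 1/H$. The convex combination $z = (1-t)p_v + \sum_u (r_u/R) q_u$ satisfies
\[
z - p_x = (p_v - p_x)^+ + t(H\one - p_v) \in [0,2]^m .
\]

Conversely, let $Z$ be a finite $(g/2)$-solution with $|Z| \leq k+m$. Fix convex coefficients for each $z \in Z$. For every $u$, some $z \in Z$ has $z_u \geq H + R - g/2$. Its coefficient of $q_u$ exceeds $1/2$. This gives $m$ distinct points of $Z$, all of whose coordinates exceed $H/2 > g/2$. For every vertex $x$ we have $(p_x)_x = 0$, so one of the at most $k$ other points satisfies $z_x \leq g/2$.

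Consider such a pair $z, x$. Call a generator \emph{heavy} for $z$ if its coefficient is at least $1/(4m)$. The heavy generators have total coefficient greater than $1/2$. As $H/(4m) > g/2$, each of them is a point $p_v$ such that $x$ is reachable from $v$. At least one of them has $d(v,x) \leq g$. Let $v(z)$ be the vertex of a heavy generator in the latest layer, chosen independently of $x$. Since the graph is layered, $d(v(z),x) \leq g$. Thus, all vertices can be reached in at most $g$ steps from the at most $k$ vertices $v(z)$, which excludes case~(b).
\end{proof}

Second, a polylogarithmic dependence on the dimension cannot be avoided in Proposition~\ref{prop_prop}. This bound is unconditional, but it concerns only methods that measure the size against the weight~\eqref{eq_weight}.

\begin{proposition}
\label{prop_gap}
For every integer $g \geq 5$ there are $m \leq g^{O(g)}$, a polyhedral gauge on $\R^m$ and points $y_1,\dots,y_m$ such that, for $\epsilon = 2$, every $\delta$-cover of their convex hull with at most $g\,\omega(\emptyset)$ points has $\delta \geq g/4 - 1$. In particular, $\Phi(h,m)$ in Proposition~\ref{prop_prop} cannot be replaced by a function of order $o(\log m/\log\log m)$.
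\end{proposition}
\begin{proof}
Put $D = g^2(g+1)$. By~\cite{ES63}, there is a $D$-regular graph with girth at least $6g+2$ on $m \leq D^{O(g)}$ vertices. Let $P$ be the transition matrix of its simple random walk. Take $y_i = e^{(i)}$ and
\[
\rho(z) = \max\{ -\trans{s} z \mid s \in [0,2g]^m, \; Ps \leq s + 2\cdot\one \}.
\]
Then $P$ is feasible for the empty region, so $\omega(\emptyset) \leq m/D$. Let $Z$ be a nonempty set of at most $gm/D$ probability vectors. We construct a vertex $x$ and a vector $s$ that is admissible in the definition of $\rho$, such that $s_x \leq 1$ and $\trans{s}\mu \geq g/4$ for all $\mu \in Z$. Then $\rho(y_x - z) \geq g/4 - 1$ for all $z \in \conv Z$, as required.

Write $B(x,r)$ for balls in the graph. Suppose that $\mu \in Z$ satisfies $\mu(B(o,g)) > 3/4$ for some vertex $o$, and fix such an $o$. The ball $B(o,3g)$ induces a tree. Mark a vertex of this tree whose removal leaves only components of $\mu$-mass at most $1/2$. In total, at most $m/(g(g+1))$ vertices are marked. If a nonbacktracking walk starts at a uniformly random vertex, then each of its positions is uniformly distributed. So there is a vertex $x$ such that the nonbacktracking walk of length $g$ from $x$ visits a marked vertex with probability at most $1/g$.

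For $u \in B(x,g)$, let $\varphi(u)$ be the probability of this event, conditional on the walk passing through $u$. Define
\[
s_u = \dist(x,u) + g\varphi(u) \quad \text{for } u \in B(x,g), \qquad s_u = g \quad \text{otherwise}.
\]
Then $s \in [0,2g]^m$ and $s_x \leq 1$. If $\dist(x,u) < g$, then $\varphi(u)$ is the average of $\varphi$ over the neighbours of $u$ that are farther from $x$. Hence, $(Ps)_u \leq s_u + 1 + g/D$. If $\dist(x,u) \geq g$, then $s_u \geq g$ and $u$ has at most one neighbour in $B(x,g)$. Hence, $(Ps)_u \leq g + g/D$. So $s$ is admissible.

Let $\mu \in Z$. If $\mu(B(x,g)) \leq 3/4$, then $\trans{s}\mu \geq g/4$. Otherwise, $B(x,g)$ meets the ball $B(o,g)$ chosen for $\mu$, so it lies in the tree $B(o,3g)$. The vertices of $B(x,g)$ whose path from $x$ avoids the vertex marked for $\mu$ lie in one component of the tree without that vertex. So they have $\mu$-mass at most $1/2$. The other vertices of $B(x,g)$ have $\mu$-mass greater than $1/4$ and satisfy $\varphi = 1$. Again, $\trans{s}\mu \geq g/4$.

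For the last statement take $h = \lceil \omega(\emptyset) \rceil \leq 2\omega(\emptyset)$, and note that $g$ is at least of the order of $\log m/\log\log m$.
\end{proof}

These bounds do not determine the best multiplier. It remains open whether the exponent three in $\Phi$ can be lowered, and whether the term $\log^* k$ is needed when the dimension is fixed.

\end{document}
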